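\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{graphicx}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\rmfamily}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\G}{\mathcal G}
\newcommand{\Dy}{\mathbb D}

\begin{document}

\title{Sharp error floors of projected and proximal adaptive gradient methods for nonconvex stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Error floors of proximal adaptive gradient methods}
\institute{}
\maketitle

\begin{abstract}
Without constraints, RMSProp with a delayed second moment converges for every averaging parameter $\beta_2$. We show that a weighted projection destroys this property, and we determine the size of the error that remains. For smooth nonconvex composite problems with bounded unbiased stochastic gradients, no momentum, and step size $N^{-1/2}$, the smallest squared Moreau-envelope gradient among $N$ iterates has worst-case order exactly $N^{-1/2}+(1-\beta_2)$ at any fixed confidence level. For projections, if the coordinatewise second moments of the oracle are Lipschitz in the query point and bounded away from zero, the order improves to $N^{-1/2}+(1-\beta_2)^2$, up to logarithmic factors. Both floors are attained by planar linear programs, chosen according to $\beta_2$ and the step size, on which the objective values diverge. The upper bounds come from a high-probability analysis of arbitrary uniformly positive definite and bounded metrics under sub-Gaussian noise. When the metric has a concave modulus of continuity $\omega$ in time, the dimension-free worst-case floor is of order $\sigma^2(\sum_j2^{-j/2}\omega(2^j))^2$, with constants that depend on the spectral bounds. Deterministic diagonal metrics attain this order for every such $\omega$.
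\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic method has an error floor when longer runs and smaller steps do not drive its stationarity residual to zero. For unconstrained adaptive methods such as RMSProp~\cite{tieleman2012}, the familiar cause is the correlation between a gradient and the preconditioner that multiplies it, and the familiar remedy is to build the preconditioner from earlier gradients~\cite{zhou2019,taniguchi2024}. Zhu and Huang~\cite{zhu2026} prove that any such predictable preconditioner with spectrum in $[m,M]$ gives the high-probability rate $O(N^{-1/2})$. Their bound for the proximal version of the same method keeps a term $\sigma^2\log(N/\delta)$, which they attribute to the current noise in the proximal optimality condition. One might therefore expect the floor to vanish under a more forgiving stationarity measure. We show that it does not, and we find how far it can be lowered.

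For a fixed metric, the choice of measure is indeed the whole issue. The analysis of Ghadimi, Lan, and Zhang~\cite{ghadimi2016} leaves a term $\sigma^2/b$ at batch size $b$. Davis and Drusvyatskiy~\cite{davis2019} removed it by passing to the Moreau envelope, and Fatkhullin and He~\cite{fatkhullin2024} proved a high-probability bound for a fixed Bregman geometry. Alacaoglu, Malitsky, and Cevher~\cite{alacaoglu2021} treated projected AMSGrad, using the monotonicity of its metric. The bound of Yun, Lozano, and Yang~\cite{yun2020} for general preconditioners again contains $\sigma^2/b$, as does a recent bound for adaptive proximal step sizes~\cite{wang2026}. On the negative side, projected Adam and RMSProp can fail on linear losses~\cite{reddi2018,heilman2026}. In those examples the current gradient enters its own denominator, which never happens in ours. Table~\ref{tab:literature} compares the guarantees.

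\begin{table}[htbp]
\caption{Single-sample bounds on the squared stationarity residual for composite problems. Constants and the confidence term are omitted, and each row has its own hypotheses. A tilde hides logarithms.}
\centering
\scalebox{0.76}{
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Metric & Measure & Rate\\
\midrule
Davis--Drusvyatskiy~\cite{davis2019} & fixed & Moreau & $O(N^{-1/2})$, in expectation\\
Fatkhullin--He~\cite{fatkhullin2024} & fixed Bregman & forward--backward & $O(N^{-1/2})$\\
Alacaoglu et al.~\cite{alacaoglu2021} & AMSGrad & Moreau & $\tilde O(N^{-1/2})$, in expectation\\
Yun et al.~\cite{yun2020} & bounded & subdifferential & $O(N^{-1}+\sigma^2)$, in expectation\\
Zhu--Huang~\cite{zhu2026} & bounded & subdifferential & $O(N^{-1/2}+\sigma^2\log N)$\\
This work & modulus $\omega$ & Moreau & $O(N^{-1/2}+\sigma^2B(\omega)^2)$, floor attained\\
This work & RMSProp & Moreau & $\Theta(N^{-1/2}+1-\beta_2)$\\
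This work & RMSProp, regular oracle & Moreau & $\tilde\Theta(N^{-1/2}+(1-\beta_2)^2)$\\
\bottomrule
\end{tabular}}
\label{tab:literature}
\end{table}

All results concern a constant step size and no momentum. They are as follows:
\begin{enumerate}
\item a dimension-free high-probability bound under sub-Gaussian noise, for any metrics with spectrum in $[m,M]$, whose floor is $\sigma^2B(\omega)^2$, where $B(\omega)=\sum_j2^{-j/2}\omega(2^j)$ and $\omega$ is the modulus of continuity of the metrics along the run (Theorem~\ref{thm:upper});
\item a matching example for every concave modulus, in a dimension that depends on the modulus, which exhibits a transition at H\"older exponent $1/2$ (Theorem~\ref{thm:lower});
\item for the RMSProp metric of~\cite{zhu2026} and bounded stochastic gradients, the floor $O(1-\beta_2)$, improved to $(1-\beta_2)^2$ times logarithms for projections when the oracle's second moments are Lipschitz and nondegenerate (Theorem~\ref{thm:rms});
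\item for each $\beta_2$ and each small step size, planar linear programs that attain these two powers and on which the objective tends to $+\infty$ with high probability, the second with i.i.d.\ gradients (Theorem~\ref{thm:plane}).
\end{enumerate}
In particular, the proximal method of~\cite{zhu2026} has worst-case rate $N^{-1/2}$ over bounded unbiased oracles if and only if $1-\beta_2=O(N^{-1/2})$.

Two ingredients of the upper bound are borrowed. We compare each iterate with earlier iterates, as in the last-iterate analysis of Shamir and Zhang~\cite{shamir2013}. We control the changing metric by the dyadic decomposition behind Young integration and the sewing lemma~\cite{young1936,feyel2006}. Sums of the type $B(\omega)$ also occur in Bernstein's theorem on absolutely convergent Fourier series~\cite{zygmund2002}, which suggested the example in Theorem~\ref{thm:lower}, and in maximal regularity for nonautonomous evolution equations~\cite{haak2015}.

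Section~\ref{sec:setup} gives the setting and the concentration estimates. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds for general metrics. Sections~\ref{sec:rms} and~\ref{sec:plane} do the same for RMSProp, and Section~\ref{sec:conclusion} concludes.

\section{Setting and assumptions}\label{sec:setup}

We minimize $\Phi=f+h$ over $\mathbb R^d$. Given $g_t=\nabla f(x_t)+\xi_t$, a symmetric matrix $D_t$, and a step size $\alpha>0$, the method is
\begin{equation}\label{eq:update}
x_{t+1}=\argmin_x\Bigl\{\langle g_t,x\rangle+h(x)+\frac1{2\alpha}\|x-x_t\|_{D_t}^2\Bigr\}.
\end{equation}
Here $\|z\|_D^2=\langle Dz,z\rangle$, and $x_t$, $D_t$, and $g_0,\dots,g_{t-1}$ are measurable with respect to a filtration $\mathcal F_t$. The delayed RMSProp metric is
\begin{equation}\label{eq:rms}
D_t=\operatorname{diag}\bigl(\sqrt{\hat v_t}+\varepsilon\bigr),\quad
\hat v_{t+1}=(1-r_t)\hat v_t+r_t\,g_t\odot g_t,\quad
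r_t=\frac{1-\beta_2}{1-\beta_2^{t+1}},
\end{equation}
with $\hat v_0=0$, $\varepsilon>0$, and $\beta_2\in[0,1)$. This is the bias-corrected recursion used in~\cite{zhu2026}. Put $\rho=1-\beta_2$. Since $\beta_2^n\le1/(1+n\rho)$,
\begin{equation}\label{eq:rt}
\rho\le r_t\le\min\Bigl(1,\rho+\frac1{t+1}\Bigr).
\end{equation}

\subsection{Notation and stationarity measure}

Vector norms are Euclidean and matrix norms are operator norms. We write $d_t=x_{t+1}-x_t$, $\bar x_t=(x_t+x_{t+1})/2$, and $\Dy=\{1,2,4,\dots\}$.

\begin{assumption}[Composite objective]\label{ass:obj}
The gradient of $f$ is $L$-Lipschitz, $h$ is proper, convex, and lower semicontinuous, and $\Phi(x_0)-\inf\Phi\le\Delta$, where $L,\Delta>0$.
\end{assumption}

\begin{assumption}[Metric bounds]\label{ass:metric}
For constants $0<m\le M$, almost surely $mI\preceq D_t\preceq MI$ for all $t$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{ass:noise}
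For all $t$, $\E[\xi_t|\mathcal F_t]=0$ and $\E[\exp(\|\xi_t\|^2/\sigma^2)|\mathcal F_t]\le2$.
\end{assumption}

Following~\cite{davis2019}, we measure stationarity by the norm of the gradient of the Moreau envelope,
\[
\G(x)=2L\|x-\hat x\|,\qquad \hat x=\argmin_y\bigl\{\Phi(y)+L\|y-x\|^2\bigr\}.
\]
The function in braces is $L$-strongly convex. Hence
\[
\dist(0,\partial\Phi(\hat x))\le\G(x)\le2\dist(0,\partial\Phi(x)),
\]
so our lower bounds also apply to the subdifferential distance used in~\cite{zhu2026}. Strong convexity also gives
\begin{equation}\label{eq:segment}
\Phi(x)-\Phi\bigl(x+\theta(\hat x-x)\bigr)\ge\frac{\theta L}2\|x-\hat x\|^2,\qquad 0\le\theta\le1,\quad x\in\operatorname{dom}h.
\end{equation}

\begin{lemma}[Comparison inequality]\label{lem:compare}
Let Assumptions~\ref{ass:obj} and~\ref{ass:metric} hold and let $\alpha\le m/(2L)$. For every $y\in\operatorname{dom}h$,
\begin{multline*}
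\alpha\bigl(\Phi(x_{t+1})-\Phi(y)\bigr)\le\langle D_td_t,y-\bar x_t\rangle+\alpha\langle\xi_t,y-x_t\rangle\\
+\frac{\alpha L}2\|y-x_t\|^2+\frac{\alpha^2}m\|\xi_t\|^2.
\end{multline*}
\end{lemma}

\begin{proof}
Add the subgradient inequality for $-D_td_t/\alpha-g_t\in\partial h(x_{t+1})$ to
\[
f(x_{t+1})-f(y)\le\langle\nabla f(x_t),x_{t+1}-y\rangle+\tfrac L2\|d_t\|^2+\tfrac L2\|y-x_t\|^2.
\]
This bounds the left side of the claim by
\[
\langle D_td_t+\alpha\xi_t,y-x_{t+1}\rangle+\tfrac{\alpha L}2\|d_t\|^2+\tfrac{\alpha L}2\|y-x_t\|^2.
\]
Now use $x_{t+1}=\bar x_t+d_t/2=x_t+d_t$ and
\[
-\tfrac12\|d_t\|_{D_t}^2-\alpha\langle\xi_t,d_t\rangle+\tfrac{\alpha L}2\|d_t\|^2
\le-\tfrac m4\|d_t\|^2+\alpha\|\xi_t\|\|d_t\|\le\tfrac{\alpha^2}m\|\xi_t\|^2.
\]
\qed\end{proof}

\subsection{Concentration tools}

For a run of length $N$ we extend all sequences to $\mathbb Z$. For $t<0$ set $x_t=x_0$ and $D_t=D_0$. For $t\ge N$ set $x_t=x_N$ and $D_t=D_{N-1}$. In both ranges set $\xi_t=0$. A sum with no stated range runs over $\mathbb Z$.

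\begin{lemma}[Noise on all time scales]\label{lem:conc}
Let Assumption~\ref{ass:noise} hold and let $\delta\in(0,1)$. Put $N_k=N+k\log(1/\delta)$ and $z_t^k=\sum_{l=0}^{k-1}(x_t-x_{t-l})$. With probability at least $1-\delta$, for all $k\in\Dy$ with $k\le N$,
\begin{align}
-\alpha\sum_t\langle\xi_t,z_t^k\rangle&\le\frac m{100k^2}\sum_t\|z_t^k\|^2+\frac{200\alpha^2\sigma^2kN_k}m,\label{eq:conc1}\\
\sum_s\Bigl\|\sum_{t=s}^{s+k-1}\xi_t\Bigr\|^2&\le80\sigma^2kN_k.\label{eq:conc2}
\end{align}
\end{lemma}

\begin{proof}
We allow each inequality to fail with probability $\delta_k=\delta k/(4N)$. The total is at most $\delta$, and $\log(1/\delta_k)\le2N_k/k$.

For $\mathcal F_t$-measurable $z$ we have the standard bound
\begin{equation}\label{eq:mgf}
\E[e^{\langle z,\xi_t\rangle}|\mathcal F_t]\le e^{\sigma^2\|z\|^2}.
\end{equation}
For $\sigma\|z\|\le1$ it follows from $e^a\le a+e^{a^2}$ and Jensen's inequality. Otherwise it follows from $2\langle z,\xi_t\rangle\le\sigma^2\|z\|^2+\|\xi_t\|^2/\sigma^2$. Therefore
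\[
\E\exp\sum_t\bigl(-\lambda\langle\xi_t,z_t^k\rangle-\lambda^2\sigma^2\|z_t^k\|^2\bigr)\le1.
\]
Markov's inequality with $\lambda=m/(100\alpha\sigma^2k^2)$ proves \eqref{eq:conc1}.

For \eqref{eq:conc2} we need a dimension-free estimate of the kind proved by Pinelis~\cite{pinelis1994}. If $0\le2\theta\sigma^2\le1$, then Cauchy--Schwarz and \eqref{eq:mgf} give
\[
\E[e^{\theta\|z+\xi_t\|^2}|\mathcal F_t]\le2^{\theta\sigma^2}e^{(\theta+8\sigma^2\theta^2)\|z\|^2}.
\]
The numbers $\theta_j=1/(8\sigma^2(k+j))$ satisfy $\theta_j+8\sigma^2\theta_j^2\le\theta_{j-1}$. Apply the last display for $j=k,\dots,1$. It shows that $Y_s=\|\sum_{t=s}^{s+k-1}\xi_t\|^2/(16k\sigma^2)$ satisfies $\E[e^{Y_s}|\mathcal F_{\max(s,0)}]\le2$. Within one residue class of $s$ modulo $k$, the windows are disjoint and at most $3N/k$ of them meet $[0,N)$. Successive conditioning within each class, followed by Jensen's inequality over the $k$ classes, yields $\E\exp(k^{-1}\sum_sY_s)\le2^{3N/k}$. Markov's inequality proves \eqref{eq:conc2}.
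\qed\end{proof}

\section{High-probability convergence of proximal adaptive gradient methods}\label{sec:upper}

The plan is to show that the iterates move at most diffusively, on average, over windows of some length $K$. Such a window then acts as a batch of size $K$. The admissible lengths are determined by
\[
q(l,k)=\sup_s\Bigl\|\sum_{j=1}^{k/l}\bigl(D_{s+jl}-D_{s+(j-1)l}\bigr)^2\Bigr\|^{1/2},
\]
\[
\Gamma(k)=\sum_{l\in\Dy,\,l<k}q(l,k),\qquad\Lambda(K)=\sum_{k\in\Dy,\,k\le K}\Gamma(k),
\]
where $l,k,K\in\Dy$. For fixed $K$, the movement of the iterates is measured by
\[
X_l^2=\sum_s\|x_{s+l}-x_s\|^2\quad(l\ge0),\qquad Q=\max_{k\in\Dy,\,k\le K}\frac{X_k^2}k.
\]
The errors made by freezing the metric at the start of a window are
\[
R_k(s)=\sum_{t=s}^{s+k-1}(D_t-D_s)d_t,\qquad
A_k(s)=\sum_{t=s}^{s+k-1}\langle(D_t-D_s)d_t,\bar x_t-x_s\rangle.
\]

\begin{lemma}[Freezing the metric]\label{lem:freeze}
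For $k\in\Dy$ with $k\le K$,
\[
\sum_s\|R_k(s)\|^2\le\Gamma(k)^2kQ,\qquad\sum_s|A_k(s)|\le2\Lambda(K)kQ.
\]
\end{lemma}

\begin{proof}
Put $a=x_{s+k}-x_s$, $b=x_{s+2k}-x_{s+k}$, and $H=D_{s+k}-D_s$. We have $R_1=0$ and $A_1=0$. Splitting a window in half gives
\begin{align*}
R_{2k}(s)&=R_k(s)+R_k(s+k)+Hb,\\
A_{2k}(s)&=A_k(s)+A_k(s+k)+\langle R_k(s+k),a\rangle+\langle Hb,a+b/2\rangle.
\end{align*}
The second identity uses that $\langle Hd_t,\bar x_t-x_{s+k}\rangle$ telescopes to $\langle Hb,b\rangle/2$ over the second half, because $H$ is symmetric. Iterating the first identity,
\[
R_k(s)=\sum_{l\in\Dy,\,l<k}\ \sum_{\substack{0<j<k/l\\ j\text{ odd}}}\bigl(D_{s+jl}-D_{s+(j-1)l}\bigr)\bigl(x_{s+(j+1)l}-x_{s+jl}\bigr).
\]
For symmetric matrices $H_j$ one has $\|\sum_jH_jb_j\|^2\le\|\sum_jH_j^2\|\sum_j\|b_j\|^2$. Thus the inner sum, as a sequence in $s$, has squared $\ell^2$ norm at most $q(l,k)^2(k/l)X_l^2\le q(l,k)^2kQ$. The triangle inequality over $l$ proves the first bound.

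Next, $\|H\|\le q(k,2k)\le\Gamma(2k)$. The second identity and Cauchy--Schwarz give
\[
\frac1{2k}\sum_s|A_{2k}(s)|\le\frac1k\sum_s|A_k(s)|+\frac12\Gamma(k)Q+\frac34\Gamma(2k)Q.
\]
Summing over the dyadic scales proves the second bound.
\qed\end{proof}

\begin{proposition}[A window acts as a batch]\label{prop:window}
Let Assumptions~\ref{ass:obj}--\ref{ass:noise} hold. With probability at least $1-\delta$, every $K\in\Dy$ with
\begin{equation}\label{eq:admissible}
K\le N,\qquad\alpha LK\le m/50,\qquad\Lambda(K)\le m/50
\end{equation}
satisfies, with a universal constant $C$,
\[
\sum_{s=0}^{N-K}\G(x_s)^2\le C\frac{M^2}{m^2}\Bigl(\frac{m\Delta}\alpha+\frac{\sigma^2N}K+\sigma^2\log\frac1\delta\Bigr).
\]
\end{proposition}

\begin{proof}
We work on the event of Lemma~\ref{lem:conc}. Let $k\in\Dy$, $k\le K$, and let $I_s$ be the set of integers in $[s,s+k)\cap[0,N)$. Sum Lemma~\ref{lem:compare} over $t\in I_s$ with $y=x_s+z$. This gives
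\begin{equation}\label{eq:window}
\alpha|I_s|\bigl(\Phi(x_s)-\Phi(x_s+z)\bigr)\le\langle P_k(s),z\rangle+\alpha Lk\|z\|^2+E_k(s),
\end{equation}
where $P_k(s)=\sum_{t\in I_s}(D_td_t+\alpha\xi_t)$ and
\begin{multline*}
E_k(s)=\sum_{t\in I_s}\Bigl[\alpha\bigl(\Phi(x_s)-\Phi(x_{t+1})\bigr)-\langle D_td_t,\bar x_t-x_s\rangle\\
-\alpha\langle\xi_t,x_t-x_s\rangle+\alpha L\|x_t-x_s\|^2+\frac{\alpha^2}m\|\xi_t\|^2\Bigr].
\end{multline*}
Taking $z=0$ shows that $E_k(s)\ge0$.

We sum the five terms of $E_k(s)$ over $s\in\mathbb Z$. For a fixed lag $l=t+1-s$, the function values telescope:
\[
\sum_{t=0}^{N-1}\bigl(\Phi(x_{t+1-l})-\Phi(x_{t+1})\bigr)=l\,\Phi(x_0)-\sum_{t=N+1-l}^N\Phi(x_t)\le l\Delta.
\]
So the first term contributes at most $\alpha k^2\Delta$. For each $s$ the second term sums to $-\frac12\|x_{s+k}-x_s\|_{D_s}^2-A_k(s)$. By Lemma~\ref{lem:freeze} it contributes at most $-\frac m2X_k^2+2\Lambda(K)kQ$.

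The sequence $X_l$ is subadditive. The binary expansion of any $l<k$ therefore gives $X_l\le\sqrt{kQ}/(\sqrt2-1)\le\sqrt{6kQ}$, and hence $\sum_t\|z_t^k\|^2\le6k^3Q$. The third term sums to the left side of \eqref{eq:conc1}, so it contributes at most $0.06\,mkQ+200\alpha^2\sigma^2kN_k/m$. The fourth contributes at most $6\alpha Lk^2Q$. By \eqref{eq:conc2} for windows of length one, the fifth contributes at most $80\alpha^2\sigma^2kN_1/m$. In view of \eqref{eq:admissible},
\[
0\le\sum_sE_k(s)\le-\frac m2X_k^2+\frac m4kQ+kT,\qquad T=\alpha K\Delta+\frac{280\alpha^2\sigma^2N_K}m.
\]
Take first the $k$ that attains $Q$, and then $k=K$. We obtain
\begin{equation}\label{eq:Q}
Q\le4T/m,\qquad\sum_sE_K(s)\le2KT.
\end{equation}
Moreover $P_K(s)=D_s(x_{s+K}-x_s)+R_K(s)+\alpha\sum_{t=s}^{s+K-1}\xi_t$. Lemma~\ref{lem:freeze} and \eqref{eq:conc2} give
\begin{equation}\label{eq:P}
\Bigl(\sum_s\|P_K(s)\|^2\Bigr)^{1/2}\le2M\sqrt{KQ}+\sqrt{mKT}\le5M\sqrt{KT/m}.
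\end{equation}

Finally let $k=K$ and $0\le s\le N-K$, so that $|I_s|=K$. Choose $z=\theta(\hat x_s-x_s)$ with $\theta=\alpha LK/m\le1/50$. Then $\|z\|=\alpha K\G(x_s)/(2m)$. By \eqref{eq:segment}, the left side of \eqref{eq:window} is at least $\frac m2\|z\|^2$. Its right side is at most $\frac m4\|z\|^2+\frac2m\|P_K(s)\|^2+E_K(s)$. Thus
\[
\frac{\alpha^2K^2}{16m}\G(x_s)^2\le\frac2m\|P_K(s)\|^2+E_K(s).
\]
Since $E_K\ge0$, \eqref{eq:Q} and \eqref{eq:P} bound the sum of the right side over these $s$ by $52(M/m)^2KT$. This is the claim.
\qed\end{proof}

For a bounded nondecreasing function $\omega\ge0$, define
\[
B(\omega)=\sum_{l\in\Dy}\frac{\omega(l)}{\sqrt l}.
\]

\begin{theorem}[High-probability stationarity under a varying metric]\label{thm:upper}
Let Assumptions~\ref{ass:obj}--\ref{ass:noise} hold, let $N\ge2$, and let $\alpha\le m/(50L)$. Let
\[
\omega_N(l)=\max\bigl\{\|D_t-D_s\|:0\le s,t<N,\ |t-s|\le l\bigr\}
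\]
be the possibly random modulus of the run. With probability at least $1-\delta$,
\[
\min_{0\le t<N}\G(x_t)^2\le C\frac{M^2}{m^2}\Bigl(\frac{m\Delta}{\alpha N}+\frac{L\alpha\sigma^2}m+\frac{\sigma^2\log(e/\delta)}N+\frac{\sigma^2B(\omega_N)^2}{m^2}\Bigr),
\]
where $C$ is universal.
\end{theorem}

\begin{proof}
Since $q(l,k)\le\sqrt{k/l}\,\omega_N(l)$, we have $\Lambda(K)\le4B(\omega_N)\sqrt K$. Let $K$ be the largest element of $\Dy$ not exceeding
\[
\min\Bigl(\frac N2,\ \frac m{50\alpha L},\ \frac{m^2}{200^2B(\omega_N)^2}\Bigr),
\]
and let $K=1$ if there is none. As $\Lambda(1)=0$, \eqref{eq:admissible} holds in either case. Also $1/K\le C(1/N+\alpha L/m+B(\omega_N)^2/m^2)$. The sum in Proposition~\ref{prop:window} has at least $N/2$ terms, and the theorem follows.
\qed\end{proof}

\begin{remark}
The same bound holds for the average of $\G(x_t)^2$ over $0\le t\le N/2$. The proof uses no bound on the gradients or on the domain. It also applies when $D_t$ depends on $g_t$, because the martingale in \eqref{eq:conc1} does not contain $D_t$.
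\end{remark}

\section{A matching lower bound for every concave modulus}\label{sec:lower}

Let $\omega:[0,\infty)\to[0,M-m]$ be concave and nondecreasing with $\omega(0)=0$. We first construct a process with modulus $\omega$ that is strongly correlated with an orthonormal sequence.

\begin{lemma}[Random Haar series]\label{lem:haar}
There are $n\ge2$, a finite set $\Omega$ with the uniform probability, and $n$-periodic sequences of functions $V_t,W_t:\Omega\to\mathbb R$ with the following properties.
\begin{enumerate}
\item All $V_t$ and $W_t$ change sign under one involution of $\Omega$, and $V_0,\dots,V_{n-1}$ are orthonormal in $L^2(\Omega)$.
\item Pointwise, $|W_t|\le(M-m)/2$ and $|W_t-W_s|\le\omega(|t-s|)$.
\item For all $t$, $\sum_{i=0}^{n-1}\langle W_t,V_i\rangle=0$ and $\langle W_t,V_t\rangle=\gamma$, where $\gamma\ge B(\omega)/33$.
\end{enumerate}
\end{lemma}

\begin{proof}
The piecewise linear interpolant of $\omega$ at $\{0\}\cup\Dy$ is concave, bounded, and at most $\omega$. It therefore equals $k\mapsto\sum_{l\in\Dy}c_l\min(k,l)$, where $c_l\ge0$ is the drop in its slope at $l$. In particular $\sum_llc_l\le M-m$, and
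\begin{equation}\label{eq:Bc}
B(\omega)=\sum_{l\in\Dy}c_l\sum_{k\in\Dy}\frac{\min(k,l)}{\sqrt k}\le(3+2\sqrt2)\sum_{l\in\Dy}c_l\sqrt l.
\end{equation}

Let $n\in\Dy$, and let $I$ range over the dyadic subintervals of $[0,n)$ of length at least $2$. Let $H_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere, extended with period $n$. A point of $\Omega$ consists of signs $\epsilon_*$ and $(\epsilon_I)_I$, together with a shift $\tau\in\{\frac12,\frac32,\dots,n-\frac12\}$. Define
\begin{align*}
V_t&=\frac{\epsilon_*}{\sqrt n}+\sum_I\epsilon_I\frac{H_I(t+\tau)}{\sqrt{|I|}},\\
W_t&=\sum_I\epsilon_I\,c_{|I|/2}\,H_I(t+\tau)\dist\bigl(t+\tau,\tfrac{|I|}2\mathbb Z\bigr).
\end{align*}
The involution flips all signs. Orthonormality follows by averaging over the signs, since the Haar matrix is orthogonal.

The intervals of length $2l$ contribute to $W_t$ the number $c_l$ times a $1$-Lipschitz function of $t$ bounded by $l/2$. Its increments over a lag $k$ are at most $\min(k,l)$. This proves the second property.

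The sum $\sum_{i<n}V_i=\sqrt n\,\epsilon_*$ is orthogonal to $W_t$. The mean of $\dist(t+\tau,l\mathbb Z)$ over $\tau$ does not depend on $t$ and is at least $l/4$. Hence $\langle W_t,V_t\rangle$ is a constant $\gamma\ge\sum_{l<n}c_l\sqrt l/(4\sqrt2)$. As $4\sqrt2(3+2\sqrt2)<33$, \eqref{eq:Bc} gives the third property for large $n$.
\qed\end{proof}

\begin{theorem}[The floor is attained]\label{thm:lower}
Let $\omega$ be as above and let $L,\sigma>0$. In some finite dimension there are a convex quadratic $f$ with $L$-Lipschitz gradient, a polyhedral cone $\mathcal C$, independent symmetric noise with $\|\xi_t\|=\sigma/2$, and deterministic diagonal metrics with
\[
mI\preceq D_t\preceq MI,\qquad\|D_t-D_s\|\le\omega(|t-s|),
\]
for which the following holds with $h=\iota_{\mathcal C}$. For every $\alpha>0$ there is $x_0$ with $\Phi(x_0)-\inf\Phi\le\sigma^2(1/L+\alpha/m)$ such that every realization of \eqref{eq:update} satisfies
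\[
\G(x_t)\ge\frac{\sigma B(\omega)}{200M}\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
Put $\mu=(m+M)/2$, $\varsigma=\sigma/2$, and $F=\varsigma\gamma/(2\mu)$. We work in the Euclidean space $L^2(\Omega)\times\mathbb R^n$, with the normalized point indicators as coordinate basis of $L^2(\Omega)$. Let $D_t$ act as multiplication by $\mu+W_t$ on the first factor and by $\mu$ on the second. These matrices are diagonal and deterministic, and they obey the stated bounds. Define
\[
\mathcal C=\Bigl\{\Bigl(u\mathbf 1+\sum_{i=0}^{n-1}y_iV_i,\ z\Bigr):u\in\mathbb R,\ |z_i|\le y_i\text{ for all }i\Bigr\}.
\]
The variables $(u,y,z)$ are orthonormal coordinates on the span of $\mathcal C$. Extend them to the whole space by orthogonal projection, and let
\[
f=-Fu+\frac L2u^2+\frac\varsigma n\sum_iy_i.
\]
The noise $\xi_t$ is a fair sign times $\varsigma$ in the coordinate $z_{t\bmod n}$.

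Functions that are odd under the involution have mean zero. So on the span of $\mathcal C$, the quadratic form of $D_t$ is
\[
\mu\bigl(u^2+\|y\|^2+\|z\|^2\bigr)+2u\sum_iy_i\langle W_t,V_i\rangle.
\]
Put $a=\alpha\varsigma/\mu$. We show by induction that the iterates satisfy
\begin{equation}\label{eq:orbit}
u=0,\qquad y_i=|z_i|=\frac a{2n}\bigl((i-t)\bmod n\bigr),
\end{equation}
provided $x_0$ does. The problem \eqref{eq:update} is strictly convex, so it suffices to check its optimality conditions at a point with $u=0$.

When $u$ does not move, the conditions in $(y,z)$ describe a Euclidean projected step of size $\alpha/\mu$. A pair with $|y_i|\le|z_i|$ projects onto the cone at $y_i'=|z_i'|=(y_i+|z_i|)/2$. For $i\equiv t$ the pair being projected is $(-a/n,\pm a)$. For the other indices it is $(y_i-a/n,\pm y_i)$ with $y_i\ge a/(2n)$. In all cases $y_i$ changes by $\frac a2(\mathbf 1_{i\equiv t}-\frac1n)$, in agreement with \eqref{eq:orbit}. The remaining condition, in $u$, reads
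\[
-F+\frac a{2\alpha}\sum_i\Bigl(\mathbf 1_{i\equiv t}-\frac1n\Bigr)\langle W_t,V_i\rangle=0.
\]
It holds by Lemma~\ref{lem:haar} and the choice of $F$. This proves \eqref{eq:orbit}.

The problem defining $\hat x_t$ separates in $u$, and its solution has $u=F/(3L)$. Hence $\G(x_t)\ge2F/3=\sigma\gamma/(6\mu)\ge\sigma B(\omega)/(200M)$. Finally $\gamma\le\max|W_t|\le\mu$, so $F\le\sigma/4$. The initial gap is at most $F^2/(2L)+a\varsigma/4\le\sigma^2(1/L+\alpha/m)$.
\qed\end{proof}

\begin{remark}[The critical exponent]
Let $M>m$ and $\omega(k)=(M-m)\min(1,\lambda k^p)$, with $p\in(0,1]$ fixed and $\lambda\in(0,1]$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the worst-case floor has order
\[
\sigma^2\lambda^2\ \ (p<\tfrac12),\qquad
\sigma^2\lambda^2\log^2(e/\lambda)\ \ (p=\tfrac12),\qquad
\sigma^2\lambda^{1/p}\ \ (p>\tfrac12).
\]
All these classes allow the same change in one step. A bound on $\|D_{t+1}-D_t\|$ therefore does not determine the floor.
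\end{remark}

\begin{remark}[Subdifferential distance]
Take $\omega=0$ and $n=2$ in the construction. At every iterate one pair lies inside a boundary ray of its cone, and the slope of $f$ along that ray is $\sigma/(4\sqrt2)$. Thus $\dist(0,\partial\Phi(x_t))^2\ge\sigma^2/32$ for all $t$, although the metric is constant. A floor of order $\sigma^2$ is unavoidable in the measure of~\cite{zhu2026}, which is why the upper bounds are stated for $\G$.
\end{remark}

\section{High-probability proximal RMSProp}\label{sec:rms}

From now on $D_t$ is given by \eqref{eq:rms}.

\begin{assumption}[Bounded oracle]\label{ass:bounded}
Almost surely, $\E[g_t|\mathcal F_t]=\nabla f(x_t)$ and $\|g_t\|\le G$.
\end{assumption}

This implies Assumptions~\ref{ass:metric} and~\ref{ass:noise} with $m=\varepsilon$, $M=G+\varepsilon$, and $\sigma=3G$. When $h$ is an indicator, the optimality condition gives $\|d_t\|_{D_t}^2\le-\alpha\langle g_t,d_t\rangle$, and hence
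\begin{equation}\label{eq:step}
\|d_t\|\le\alpha\|g_t\|/\varepsilon.
\end{equation}

\begin{assumption}[Regular oracle]\label{ass:regular}
The function $h$ is the indicator of a closed convex set $\mathcal C$. For each coordinate $i$, $\E[g_{t,i}^2|\mathcal F_t]=\phi_i(x_t)$, where $\phi_i$ is $L'$-Lipschitz and $\phi_i\ge\nu^2>0$ on $\mathcal C$.
\end{assumption}

The Lipschitz condition holds under i.i.d.\ sampling of losses whose gradients are uniformly bounded and uniformly Lipschitz on $\mathcal C$.

\begin{theorem}[High-probability RMSProp]\label{thm:rms}
Let Assumptions~\ref{ass:obj} and~\ref{ass:bounded} hold, let $N\ge4$, and set $\alpha=\min(\varepsilon/(50L),N^{-1/2})$.

\noindent{\rm(a)} With probability at least $1-\delta$,
\[
\min_{0\le t<N}\G(x_t)^2\le C\Bigl(\frac1{\sqrt N}+\frac{\log(1/\delta)}N+\rho\Bigr),
\]
where $C$ depends only on $L,\Delta,G,\varepsilon$.

\noindent{\rm(b)} Under Assumption~\ref{ass:regular}, the last term may be replaced by
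\[
\rho^2\log^2(e/\rho)\log(2dN/\delta),
\]
with $C$ depending also on $L'$ and $\nu$.
\end{theorem}

\begin{proof}
Bias correction moves the metric quickly at first, so we discard $t_0=\lceil\sqrt N\rceil$ steps. Lemma~\ref{lem:compare} with $y=x_t$ gives $\Phi(x_{t+1})\le\Phi(x_t)+4\alpha G^2/\varepsilon$. Thus the gap at time $t_0$ is at most $\Delta+8G^2/\varepsilon$. We apply Section~\ref{sec:upper}, conditionally on $\mathcal F_{t_0}$, to the remaining $N-t_0\ge\max(2,N/3)$ steps. By \eqref{eq:rt}, $r_t\le\bar\rho:=\rho+N^{-1/2}$ for $t\ge t_0-1$. Fix a coordinate, omit its index, and let all times be at least $t_0$.

(a) The sequence $w_t=\sqrt{\hat v_t}\in[0,G]$ satisfies
\[
|w_t-w_s|\le|\hat v_t-\hat v_s|^{1/2}\le G\sqrt{\bar\rho|t-s|},\qquad
w_{t+1}\ge(1-r_t)w_t\ge w_t-\bar\rho G.
\]
Its total variation over $k\le1/\bar\rho$ steps equals its net change plus twice its total decrease, so it is at most $3G\sqrt{\bar\rho k}$. A sum of squared increments is at most the largest increment times the total variation. Since the metrics are diagonal,
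\[
q(l,k)^2\le3G^2\bar\rho\sqrt{lk},\qquad\text{and so}\qquad\Lambda(K)\le CG\sqrt{\bar\rho K}\quad(K\le1/\bar\rho).
\]
Let $K$ be the largest element of $\Dy$ not exceeding $\max(1,c/\bar\rho)$. For small $c$, this $K$ satisfies \eqref{eq:admissible} and $K\le(N-t_0)/2$. Proposition~\ref{prop:window} proves (a).

(b) Put $\ell=\log(2dN/\delta)$, and let $c_0$ be a small constant. If $\rho\le N^{-1/2}$ or $\rho\ell\ge c_0$, the claim follows from (a). Assume that neither holds, so that $\bar\rho\le2\rho$.

We have $\hat v_t=\sum_{j=0}^{t-1}\pi_{t,j}g_j^2$, where the weights $\pi_{t,j}=r_{t-1}\beta_2^{t-1-j}$ sum to one and are at most $2\rho$. Write $g_j^2=\phi(x_j)+\zeta_j$, and split $\hat v_t=\bar v_t+n_t$ accordingly. The $\zeta_j$ are martingale differences bounded by $G^2$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta/2$,
\[
|n_t|\le C\sqrt{\rho\ell},\qquad\Bigl|\sum_{j=s}^{t-1}r_j\zeta_j\Bigr|\le C\rho\sqrt{(t-s)\ell}
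\]
for all coordinates and all $t_0\le s\le t\le N$. For lags $k\le1/\rho$ use the recursion $n_{j+1}-n_j=r_j(\zeta_j-n_j)$, and for larger lags use the bound on $|n_t|$. This gives
\[
|n_{s+k}-n_s|\le C\sqrt\ell\,\min(\rho\sqrt k,\sqrt\rho).
\]
By \eqref{eq:step}, $|\phi(x_t)-\bar v_t|\le C\alpha\sum_j\pi_{t,j}(t-j)\le C\alpha/\rho$. Hence $|\bar v_{t+1}-\bar v_t|=r_t|\phi(x_t)-\bar v_t|\le C\alpha$. Also $\nu^2\le\bar v_t\le G^2$, so $\hat v_t\ge\nu^2/4$ if $c_0$ is small. The square root is Lipschitz on this range. Consequently the modulus of the remaining run is at most
\[
\omega(k)=C\sqrt\ell\,\min(\rho\sqrt k,\sqrt\rho)+C\min(\alpha k,1).
\]
Summing over $k\in\Dy$ gives $B(\omega)\le C\sqrt\ell\,\rho\log(e/\rho)+C\sqrt\alpha$. Theorem~\ref{thm:upper}, with confidence parameter $\delta/2$, proves (b).
\qed\end{proof}

\section{Divergence of projected RMSProp in the plane}\label{sec:plane}

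We now attain both powers of $\rho$ with the metric \eqref{eq:rms} itself. The feasible set is a thin diagonal half-strip. The direction of the weighted projection depends on $D_t$, and $D_t$ remembers which wall the iterate visited recently. As a result, the reflections at the two walls do not cancel along the strip.

\begin{theorem}[Divergence on a linear program]\label{thm:plane}
Given $L,\Delta,G,\varepsilon>0$, there is $c>0$ with the following property. For every $\rho\in(0,1]$ and every step size in the range stated below, there are a linear function $f$, a half-strip $\mathcal C\subset\mathbb R^2$, a starting point, and an oracle satisfying Assumptions~\ref{ass:obj} and~\ref{ass:bounded} with $h=\iota_{\mathcal C}$, such that, with probability at least $1-e^{-c/\alpha}$, $\Phi(x_t)\to+\infty$ and the stated bound holds.

\noindent{\rm(a)} For $\alpha\le c\sqrt\rho$, one has $\inf_{t\ge0}\G(x_t)^2\ge c\rho$, with an oracle whose law depends only on the current point.

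\noindent{\rm(b)} For $\alpha\le c$, one has $\inf_{t\ge0}\G(x_t)^2\ge c\rho^2$, with i.i.d.\ gradients that take four values and satisfy Assumption~\ref{ass:regular} with $L'=0$ and $\nu=\min(G,\varepsilon)/16$.
\end{theorem}

\begin{proof}
All constants depend only on $L,\Delta,G,\varepsilon$. Part (b) implies part (a) when $\rho$ exceeds a constant $\rho_0$, so in (a) we assume $\rho\le\rho_0\le1/9$.

\emph{The instance.} Let $a=\sqrt\rho$ in case (a) and $a=3$ in case (b). Put
\[
S=\frac{\min(G,\varepsilon)}4,\qquad\eta=\frac{\alpha S}{a\varepsilon},\qquad F=\frac{\kappa\rho}a,
\]
where $0<\kappa\le\min(S/4,\sqrt{L\Delta})$ is chosen below. Note that $F\le\kappa$. Write $x=(u+\eta y,u)$, and take
\[
\mathcal C=\{u\ge0,\ 0\le y\le1\},\qquad f(x)=F(u+\eta y),\qquad u_0=\Delta/F,\quad y_0=0.
\]
The initial gap is $\Delta$. The entry $g_{t,2}$ is an independent fair sign times $S/4$. The entry $g_{t,1}$ has conditional mean $F$ and satisfies $g_{t,1}^2=S^2(1+3b_t)$, as follows.
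\begin{itemize}
\item In case (a), $b_t=y_t$, and the sign of $g_{t,1}$ is biased so that the mean is $F$.
\item In case (b), $(g_{t,1},b_t)=(-2S,1)$ with probability $(1-F/S)/3\in[\frac14,\frac13]$, and $(g_{t,1},b_t)=(S,0)$ otherwise.
\end{itemize}
In both cases $\|g_t\|\le\min(G,\varepsilon)$. We analyze the iteration on the full strip $0\le y\le1$. It agrees with the iteration on $\mathcal C$ as long as $u_t$ stays nonnegative.

\emph{The dynamics.} For $t\ge1$ the diagonal entries of $D_t$ are
\[
D_{t,1}=\varepsilon+S\sqrt{1+3p_t},\qquad D_{t,2}=\varepsilon+S/4,
\]
where $p_1=b_0$, $p_{t+1}=p_t+r_te_t\in[0,1]$, and $e_t=b_t-p_t$. Both entries lie in $[\varepsilon,3\varepsilon/2]$. Write $D_{t,1}/(D_{t,1}+D_{t,2})=\chi(p_t)$. Differentiation shows that $c_1\le\chi'\le1$ on $[0,1]$ for a constant $c_1>0$. Minimizing \eqref{eq:update} first over $u$ and then over $y$ gives
\begin{align*}
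u_{t+1}&=u_t-\frac{\alpha(g_{t,1}+g_{t,2})}{D_{t,1}+D_{t,2}}-\eta\chi(p_t)(y_{t+1}-y_t),\\
y_{t+1}&=\Pi_{[0,1]}(y_t+w_t),\qquad w_t=\frac\alpha\eta\Bigl(\frac{g_{t,2}}{D_{t,2}}-\frac{g_{t,1}}{D_{t,1}}\Bigr).
\end{align*}
We have $|g_{t,1}|/D_{t,1}\in[2S/(3\varepsilon),2S/\varepsilon]$ and $|g_{t,2}|/D_{t,2}\le S/(4\varepsilon)$. So $w_t$ has the sign of $-g_{t,1}$, and
\begin{equation}\label{eq:w}
a/3\le|w_t|\le3a,\qquad\bigl|\E[w_t|\mathcal F_t]\bigr|\le aF/S=\kappa\rho/S.
\end{equation}

\emph{A corrected coordinate.} For $\theta\in[0,1]$ define
\[
Z_t=u_t+\eta\Bigl(\chi(p_t)y_t-\int_0^{p_t}p\,\chi'(p)\,dp+\theta\psi(y_t,p_t)\Bigr),
\]
where $\psi(y,p)=y+y^2/2-3(y-p)^4-12p^3y$. Then $|Z_t-u_t|\le C\eta$. The term $\eta\chi(p_t)(y_{t+1}-y_t)$ cancels in the increment of $Z_t$, leaving
\begin{equation}\label{eq:Z}
Z_{t+1}-Z_t=-\frac{\alpha(g_{t,1}+g_{t,2})}{D_{t,1}+D_{t,2}}+\eta J_t+\eta\theta\Psi_t,
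\end{equation}
with
\[
J_t=\int_{p_t}^{p_{t+1}}\chi'(p)(y_{t+1}-p)\,dp,\qquad\Psi_t=\psi(y_{t+1},p_{t+1})-\psi(y_t,p_t).
\]
Let $t\ge t_1=\lceil1/\rho\rceil$, so that $\rho\le r_t\le2\rho$. The first term in \eqref{eq:Z} has conditional mean at least $-\alpha F/(2\varepsilon)=-\kappa\eta\rho/(2S)$. Substituting $p=p_t+\tau e_t$ in $J_t$ gives
\begin{equation}\label{eq:J}
J_t\ge c_1e_t^2\int_0^{r_t}(1-\tau)\,d\tau-r_t|y_{t+1}-b_t|
\ge\frac{c_1}2\rho e_t^2-2\rho|y_{t+1}-b_t|.
\end{equation}

\emph{The drift in case} (b). Take $\theta=0$. By \eqref{eq:w}, $|w_t|\ge1$, so $y_{t+1}=b_t$. Also $\E[e_t^2|\mathcal F_t]\ge\operatorname{Var}(b_t)\ge3/16$. Hence
\[
\E[Z_{t+1}-Z_t|\mathcal F_t]\ge\eta\rho\Bigl(\frac{3c_1}{32}-\frac\kappa{2S}\Bigr),
\]
and the bracket is a positive constant for small $\kappa$.

\emph{The drift in case} (a). Now $e_t=y_t-p_t$ is $\mathcal F_t$-measurable and may vanish. The term $\Psi_t$ supplies the drift when it is small. We have
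\[
\partial_y\psi=1+y-12\bigl((y-p)^3+p^3\bigr),\qquad\partial_y^2\psi=1-36(y-p)^2.
\]
For $p\in[0,1]$, $\partial_y\psi\ge0$ on $[-1,0]$. Since $(1-p)^3+p^3\ge1/4$, also $\partial_y\psi\le0$ on $[1,2]$. As $|w_t|\le1$, the projection onto $[0,1]$ cannot decrease $\psi(\cdot,p_t)$. Therefore
\[
\Psi_t\ge\psi(y_t+w_t,p_t)-\psi(y_t,p_t)-C\rho|e_t|.
\]
Taylor's formula, \eqref{eq:w} with $a^2=\rho$, and $e_t^2\le|e_t|$ give
\[
\E[\Psi_t|\mathcal F_t]\ge\rho\Bigl(\frac1{18}-C|e_t|-C\kappa-C\sqrt\rho\Bigr).
\]
In \eqref{eq:J} we have $|y_{t+1}-b_t|\le3\sqrt\rho$. Thus, with $C$ independent of $\theta$, $\kappa$, and $\rho_0$,
\begin{align*}
\frac{\E[Z_{t+1}-Z_t|\mathcal F_t]}{\eta\rho}
&\ge\frac{c_1}2e_t^2-C\theta|e_t|+\frac\theta{18}-C(\kappa+\sqrt\rho)\\
&\ge\frac\theta{18}-\frac{C^2\theta^2}{2c_1}-C(\kappa+\sqrt{\rho_0}).
\end{align*}
Choose first $\theta$, and then $\kappa$ and $\rho_0$, so that this is a positive constant.

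\emph{Conclusion.} In both cases $\eta\rho=\alpha FS/(\kappa\varepsilon)$, $|J_t|\le2\rho\le2a$, and $|\Psi_t|\le Ca$. So there are constants $c_2,C_2>0$ such that, for $t\ge t_1$,
\[
\E[Z_{t+1}-Z_t|\mathcal F_t]\ge c_2\alpha F,\qquad|Z_{t+1}-Z_t|\le C_2\alpha.
\]
Let $\lambda=c_2F/(C_2^2\alpha)$. By Hoeffding's lemma, $\exp(-\lambda(Z_t-c_2\alpha Ft/2))$ is a supermartingale for $t\ge t_1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\lambda u_0/4}\ge1-e^{-c/\alpha}$,
\[
Z_t\ge Z_{t_1}-u_0/4+c_2\alpha F(t-t_1)/2\qquad\text{for all }t\ge t_1.
\]
By \eqref{eq:step}, $|u_t-u_0|\le\alpha t_1\le2\alpha/\rho$ for $t\le t_1$. Also $|Z_t-u_t|\le C\alpha/\rho$, whereas $u_0=\Delta a/(\kappa\rho)$. Since $\alpha\le ca$, for small $c$ we conclude that $u_t\ge u_0/2$ for all $t$ and that $u_t\to\infty$. In particular the iterates stay in $\mathcal C$, and $\Phi(x_t)\to\infty$.

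On the full strip, $\hat x_t$ is the Euclidean projection of $x_t-(F/(2L),0)$. It is within $F/(2L)\le u_0/2$ of $x_t$, so it is also the proximal point for $\mathcal C$. Its displacement along the strip is $F/(2\sqrt2L)$. Hence $\G(x_t)^2\ge F^2/2=\kappa^2\rho^2/(2a^2)$, which proves both parts.
\qed\end{proof}

\begin{corollary}[Worst-case rates]\label{cor:rates}
Fix $L,\Delta,G,\varepsilon,\delta$, and let $d=2$ and $\alpha=N^{-1/2}$. Let $\mathcal E$ be the supremum of the $(1-\delta)$-quantile of $\min_{t<N}\G(x_t)^2$ over all instances satisfying Assumptions~\ref{ass:obj} and~\ref{ass:bounded}. Let $\mathcal E_{\rm reg}$ be the supremum over those that also satisfy Assumption~\ref{ass:regular}, with fixed $L'\ge0$ and $0<\nu\le\min(G,\varepsilon)/16$. For all large $N$, uniformly in $\rho\in(0,1]$,
\begin{gather*}
c\bigl(N^{-1/2}+\rho\bigr)\le\mathcal E\le C\bigl(N^{-1/2}+\rho\bigr),\\
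c\bigl(N^{-1/2}+\rho^2\bigr)\le\mathcal E_{\rm reg}\le C\bigl(N^{-1/2}+\rho^2\log^3N\bigr).
\end{gather*}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:rms}, where part (a) is used for both when $\rho\le N^{-1/2}$. The terms in $\rho$ matter in the lower bounds only if $\rho\ge N^{-1/2}$. In that case $\alpha\le N^{-1/4}\sqrt\rho$, and Theorem~\ref{thm:plane} applies for large $N$.

For the term $N^{-1/2}$, let $F^2=\varepsilon\Delta/(4\sqrt N)$. Minimize $F$ times the first coordinate over $[0,\infty)\times\{0\}$, starting from $(\Delta/F,0)$. Use i.i.d.\ gradients with entries $\pm\min(G,\varepsilon)/4$ and mean $(F,0)$. Over $N$ steps, the first coordinate has total downward drift at most $\alpha NF/\varepsilon=\Delta/(4F)$, and its martingale part has variance at most $1$. By Kolmogorov's inequality it stays above $\Delta/(2F)$ with probability tending to one. For large $N$, $\G=F$ at all such points.
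\qed\end{proof}

\begin{remark}[Choice of the averaging parameter]
For large $N$ the step size in Corollary~\ref{cor:rates} is the one prescribed in~\cite{zhu2026}. The bounds on $\mathcal E$ hold in every dimension $d\ge2$, since Theorem~\ref{thm:rms}(a) is dimension-free and unused coordinates can be added to the examples. Without constraints, every $\beta_2$ gives the rate $N^{-1/2}$. With constraints, this rate holds exactly when $1-\beta_2=O(N^{-1/2})$. For regular oracles the threshold is $N^{-1/4}$, up to logarithms.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A predictable metric keeps the gradient step unbiased, but it does not prevent a weighted projection from producing a systematic drift. For given spectral bounds and a given concave modulus $\omega$, the dimension-free worst-case floor has order $\sigma^2B(\omega)^2$. For delayed RMSProp with bounded gradients it has order $1-\beta_2$. For projections with a regular oracle, the corresponding term in the rate is $(1-\beta_2)^2$ up to logarithms.

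We have not closed the logarithmic gap for regular oracles, and we have not optimized the dependence on $M/m$ or $G/\varepsilon$. The width of the strip in Theorem~\ref{thm:plane} depends on the step size, whereas the problem in Theorem~\ref{thm:lower} does not. The effect of momentum on these floors is not addressed here.

\end{document}
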